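\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\depth}{\operatorname{depth}}
\newcommand{\Start}{\mathit{Start}}
\newcommand{\Finish}{\mathit{Finish}}
\newcommand{\Chal}{\mathit{Challenge}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title[Undecidability of Three-Piece Endgames]{Limits of Computer-Assisted
Endgame Analysis: King and a General Leaper Against King Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
King and rook mate a lone king on every $n\times n$ board with $n\ge4$, and
this has been verified by expressing a strategy in linear arithmetic. We
replace the rook by a leaper, a piece given by an arbitrary finite set of
jumps that need not be symmetric. The kings are orthodox, the board is
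otherwise empty, and the fifty-move and repetition rules are waived. We show
that these three-piece endgames simulate bounded alternating two-counter
machines. As a consequence, it is $\Sigma^0_2$-complete to decide whether a
given leaper wins from every legal position with White to move on all
sufficiently large boards. For one fixed leaper, the same question for a
single board, with $n$ in binary, is EXPTIME-complete. Another fixed leaper
wins on all sufficiently large boards but, unless
$\mathrm{PSPACE}=\mathrm{EXPTIME}$, has no winning strategy definable in linear
arithmetic.
\end{abstract}

\maketitle

\section{Introduction}

Many combinatorial conjectures concern a finite domain whose size is a
parameter. Computers help with such conjectures in two ways. An exhaustive
analysis settles one size at a time, while a symbolic argument in a decidable
theory can settle all sizes together.

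Jani\v{c}i\'c, Mari\'c and Malikovi\'c \cite{JMM} combined the two for the
chess endgame of king and rook against king (KRK). They tested a strategy on
small boards, expressed it in linear arithmetic with the board size $n$ as a
variable, and obtained a machine-checked proof that it wins for all $n\ge4$.
They also proposed their methodology for other conjectures. The nearest such
conjectures are those in which only the definition of the rook is changed, and
for them one would like to know the following.
\begin{itemize}
\item Can an algorithm decide whether the endgame is won on all large boards?
\item How many board sizes have to be tested before the pattern can be trusted?
\item Can a given board be settled without enumerating its positions?
\item If the endgame is won on all large boards, does it have a concise
  strategy, for instance one written in linear arithmetic?
\end{itemize}

We answer these questions for \emph{leapers}. A leaper moves and attacks as a
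knight does, except that its jumps form an arbitrary finite set
$L\subseteq\Z^2\setminus\{0\}$. No symmetry of $L$ is assumed, and the leapers
that we construct are not symmetric. As in \cite{JMM}, the fifty-move and
repetition rules are waived, and the endgame is called \emph{won} on a board if
White, being on turn, can force mate from every legal position. A board is
\emph{large} if its side is at least ten times the length of the longest jump.
We prove the following.
\begin{itemize}
\item Deciding from $L$ whether the endgame is won on all large boards is
  $\Pi^0_1$-complete. Deciding whether it is won on all but finitely many
  boards is $\Sigma^0_2$-complete (Theorem~\ref{thm:undec}).
\item No computable number of test boards is enough. Every consistent,
  effectively axiomatized theory containing Peano arithmetic fails to prove
  some true statement of the form ``this endgame is won on all large boards''
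  (Theorem~\ref{thm:undec}).
\item For one fixed leaper, deciding from the binary digits of $n$ whether the
  endgame is won on the $n\times n$ board is EXPTIME-complete
  (Theorem~\ref{thm:exp}).
\item For another fixed leaper, the endgame is won on all large boards, but no
  winning strategy is definable in linear arithmetic, or even computable in
  space polynomial in $\log n$, unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$
  (Theorem~\ref{thm:strategy}).
\end{itemize}

Hardness proofs for chess usually assemble a machine from many pieces in a
carefully prepared position \cite{FL,BT}. Here there are three pieces, nothing
from which to build walls, and no prepared position. White has to start the
machine from wherever the pieces stand. He is also free to abandon it at any
time and to try to resume it in another state. Most of the work goes into
showing that a bare king can defeat all such attempts.

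\para{Overview of the paper}
Section~\ref{sec:back} fixes the rules and the model of computation. In
Section~\ref{sec:rep} we state the simulation theorem and represent a machine
by a leaper. In Section~\ref{sec:reason} we prove the theorem by giving
strategies for both players. Section~\ref{sec:beyond} derives the results
listed above. Related work is discussed in Section~\ref{sec:related}, and
Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

\subsection{The KXK Endgame}

The board is $\{0,\dots,n-1\}^2\subseteq\Z^2$. Unless stated otherwise, lengths
and distances refer to the Chebyshev norm $|y|=\max(|y_1|,|y_2|)$. White has a
king on a square $w$ and a leaper $X$ on a square $x$. Black has a king on a
square $b$.

The leaper is given by a finite set $L\subseteq\Z^2\setminus\{0\}$ of
\emph{leaps}. It attacks the squares of $x+L$ and may move to any of them that
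is on the board and empty. We put $\|L\|=\max_{\ell\in L}|\ell|$, so a board is
large if $n\ge10\|L\|$. A position with White to move is legal if $w,x,b$ are
distinct, $|w-b|\ge2$, and $b\notin x+L$. Check and mate are as usual.
Stalemate, capture of $X$, and infinite play are draws.

\para{Auxiliary notions}
A \emph{step} is one of the eight vectors of length $1$. Four steps are
\emph{diagonal}. The other four are \emph{axis directions}, always denoted by
$f$, and $f^\perp$ is $f$ turned through a right angle.

For $y\in\Z^2$, let $d_f(y)$ be the signed distance from $y$ to the edge in
direction $f$. For instance, $d_{(-1,0)}(y)=y_1$ and $d_{(1,0)}(y)=n-1-y_1$.
Thus $d_f(y+o)=d_f(y)-o\cdot f$. We put $\depth(y)=\min_f d_f(y)$. The
\emph{inward} direction at $y$ is the diagonal step $\sigma$ such that
$\sigma_i=1$ exactly when $y_i<n/2$.

A square of the board is \emph{free} if its distance from $w$ is at least $2$.
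The kings are in \emph{opposition} if $w=b+2f$ for some $f$. A step $\delta$ of
the black king is \emph{receding} if $\delta\cdot(b-w)\ge0$. The following
facts are immediate from $|w-b|\ge2$.
\begin{itemize}
\item[(K1)] The white king does not attack both $b+f$ and $b+f^\perp$. In
  particular, it cannot stalemate Black on its own.
\item[(K2)] It attacks both $b+f+f^\perp$ and $b+f-f^\perp$ only if $w=b+2f$.
\item[(K3)] At least one of any two opposite steps is receding. A receding step
  strictly increases the Euclidean distance between the kings, so afterwards
  they are neither adjacent nor in opposition.
\end{itemize}

\subsection{Bounded Counter Machines}

A \emph{machine} $M$ has finitely many instructions, one of which, $q_0$, is
initial. It is run with a bound $N$ and a pair of counters
$z\in\{0,\dots,N\}^2$, initially $(0,0)$. An instruction is of one of the
following kinds.
\begin{itemize}
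\item An \emph{accepting} or \emph{rejecting} instruction ends the run.
\item An \emph{existential} or \emph{universal} instruction has two successors,
  between which the player of that name chooses.
\item A \emph{counting} instruction is a triple $(f,q',q'')$. If
  $z+f\in\{0,\dots,N\}^2$, then $z$ becomes $z+f$ and the run continues with
  $q'$. Otherwise it continues with $q''$.
\end{itemize}
We say that $M$ \emph{accepts $N$} if the existential player can force an
accepting instruction to be reached.

\section{Problem Representation}\label{sec:rep}

The central statement of the paper is the following.

\begin{theorem}\label{thm:main}
From a machine $M$ one can compute a leaper $L$ with the following properties.
Let $n\ge10\|L\|$ and $N=\lceil n/2000\rceil-2$.
\begin{enumerate}
\item[(a)] If $M$ accepts $N$, then on the $n\times n$ board White, being on
  turn, can force mate from every legal position.
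\item[(b)] If $M$ does not accept $N$ and $2000$ divides $n$, then Black can
  draw from every legal position with White on turn in which
  $\depth(b)\ge1000$ and $|x-b|>3\|L\|$.
\end{enumerate}
\end{theorem}

For a fixed $L$, the positions in (b) are all but a fraction $O(1/n)$ of the
legal ones.

The location of the black king will store the counters, and the vector $x-b$
will store a control state. In each state, $X$ attacks from afar all neighbours
of the black king except a few exits. Once Black has taken an exit, a leap
brings $X$ to the next state. After an accepting run, the black king is driven
to the white king and mated there. The three main patterns are shown below,
with crosses on the squares attacked by $X$.
\[
\begin{array}{ccccc}
\begin{matrix}\times&\times&\cdot\\ \times&b&\times\\ \times&\times&\times\end{matrix}
&\qquad&
\begin{matrix}\cdot&\times&\cdot\\ \times&b&\times\\ \cdot&\times&\cdot\end{matrix}
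&\qquad&
\begin{matrix}\times&\times&\times\\ \times&b&\times\\ \cdot&\cdot&\cdot\\ \cdot&w&\cdot\end{matrix}\\[2mm]
\text{a push}&&\text{a fork}&&\text{the mate}
\end{array}
\]

Every attack vector is also a move, and this lets White reach states out of
turn. Two devices make that harmless. First, each state carries a \emph{phase},
which must equal $b-w$ modulo $3$ for the mate to work, and Black can spoil the
phase at any irregular entry. Second, long \emph{pauses} between useful steps
keep the patterns almost stationary, so that they cannot be used to chase Black
to an edge.

Throughout the paper, $D=1000$, $K=10^4$ and $R=10^{21}$.

\subsection{The Script}

We first rewrite $M$ as a \emph{script} that moves a point $p$, the
\emph{anchor}. The script is a finite directed graph of \emph{lines} and
\emph{arrows}. An arrow either is plain or \emph{shifts} $p$ by an axis
direction. A line may have a \emph{guard} $f$, and then it can be entered only
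if $d_f(p)\ge D$ on arrival. Some lines belong to Black and have two plain
arrows. All other lines belong to White.

There are special lines $\Start$ and $\Finish$, and four lines $\Chal_f$ with
no outgoing arrows. We use two abbreviations.
\begin{itemize}
\item To \emph{move by $f$} is to follow an arrow that shifts by $f$ into a
  fresh line with guard $f$, and to continue from there.
\item To \emph{claim $f$} is to enter a fresh line of Black, from which one
  arrow continues and the other leads to $\Chal_f$.
\end{itemize}
By claiming $f$, White asserts that the anchor is close to the edge in
direction $f$. The script is as follows.
\begin{itemize}
\item At $\Start$, White may move by any $f$ and return to $\Start$.
  Alternatively, he passes through two lines with guards $(-1,0)$ and $(0,-1)$,
  claims $(-1,0)$, claims $(0,-1)$, and arrives at $q_0$.
\item Every instruction of $M$ is a line. An existential or universal
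  instruction is a line of White or of Black, respectively, with arrows to its
  successors. An accepting instruction has an arrow to $\Finish$, and a
  rejecting one has no arrow.
\item At a counting instruction $(f,q',q'')$, White either moves by $f$ exactly
  $2D$ times and arrives at $q'$, or claims $f$ and arrives at $q''$.
\item At $\Finish$, White may move by any $f$ and return to $\Finish$.
\end{itemize}

\subsection{Commands and States}

\para{Nodes and actions}
The black king stays near the anchor, with some slack so that it can be led
around the white king. A \emph{script node} is a pair $(\lambda,o)$ of a line
and an \emph{offset} $o\in\Z^2$ with $|o|\le9$. Its meaning is that $b=p+o$.
There are also \emph{corridor nodes} $[f,i]$ for $0\le i\le2D+11$.

Nodes are connected by \emph{actions}. An action in which the black king moves
has a set of steps called its \emph{exits}.
\begin{itemize}
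\item \emph{Push.} At $(\lambda,o)$, for each diagonal $\delta$, there is an
  action with the single exit $\delta$, leading to $(\lambda,o+\delta)$.
\item \emph{Jump.} At $(\lambda,o)$, where $\lambda$ belongs to White, each
  arrow $\lambda\to\lambda'$ gives an action without exits. It leads to
  $(\lambda',o)$ if the arrow is plain, and to $(\lambda',o-f)$ if the arrow
  shifts by $f$.
\item \emph{Fork.} A fork has all four diagonal steps $\delta$ as exits. There
  are three kinds.
  \begin{itemize}
  \item At $(\lambda,o)$, where $\lambda$ belongs to Black and has arrows to
    $\lambda'$ and $\lambda''$, the exits $\pm(1,1)$ lead to
    $(\lambda',o+\delta)$ and the other two lead to $(\lambda'',o+\delta)$.
  \item At $(\Chal_f,o)$, the exit $\delta$ leads to
    $[f,\,2D+1-(o+\delta)\cdot f]$.
  \item At $[f,i]$ with $i\ge1$, the \emph{forward} exits $f\pm f^\perp$ lead
    to $[f,i-1]$, and the \emph{backward} exits $-f\pm f^\perp$ lead to
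    $(\Finish,0)$. The latter reset the anchor to $b$.
  \end{itemize}
\item \emph{Close.} At $(\Finish,o)$ there are two closing actions, which lead
  to no node. The first has the exit $(1,-1)$. The second has the exits
  $(1,-1)$ and $(1,0)$.
\end{itemize}
An action is omitted if one of its targets would have an offset longer than
$9$. If a corridor is entered from $\Chal_f$ with anchor $p$, then at $[f,i]$
we have
\begin{equation}\label{eq:corridor}
d_f(b)=d_f(p)-2D-1+i .
\end{equation}
So Black refutes a claim by walking to $[f,0]$, where there are no actions.

\para{Commands}
Every push, fork and closing action is a \emph{command}. In addition, every
node has four \emph{pauses}, one for each diagonal $\varepsilon$. A pause is a
sequence of $2K$ commands whose single exits are
$\varepsilon,-\varepsilon,\dots,\varepsilon,-\varepsilon$. The first commands
of the four pauses are the \emph{entries} of the node. If $\lambda$ has a guard
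$f$, then the entries of $(\lambda,o)$ have the \emph{requirement}
$d_f(b)\ge D-o\cdot f$, which is the guard expressed in terms of $b$.

Commands are joined by links, each labelled by an exit of its source.
\begin{itemize}
\item Consecutive commands of a pause are linked.
\item The last command of a pause is linked to every push, fork and closing
  command at its node, and to the entries of every node reached from there by a
  jump.
\item For each exit $\delta$, a push or fork is linked with label $\delta$ to
  the entries of the corresponding target.
\end{itemize}

\para{States}
A \emph{tag} is a pair consisting of a diagonal step $\sigma$ and a number
from $\{1,2\}$. There are three kinds of states.
\begin{itemize}
\item A \emph{ring state} consists of a command, a phase $\varphi\in(\Z/3)^2$
  and a tag. Its \emph{pattern} $P(s)$ is the set of steps that are not exits
  of the command.
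\item A \emph{mate state} consists of a tag. Its pattern is
  $\{-1,0,1\}\times\{-1,0\}$.
\item A \emph{pointer} consists of a tag and a vector $u\in\Z^2$ with
  $|u|\le R$. Its pattern is empty.
\end{itemize}
States are joined by labelled \emph{arcs}, regardless of their tags.
\begin{itemize}
\item Two ring states are joined by an arc with label $\delta$ if their
  commands are linked with label $\delta$ and the phase increases by $\delta$.
\item For each of the eight steps $\delta$, every pointer has an arc with label
  $\delta$ to every ring state whose command is an entry of $(\Start,\delta)$.
\item A ring state with a first closing command and phase $(-1,3)\bmod3$ has an
  arc with label $(1,0)$ to every mate state. A ring state with a second
  closing command and phase $(-1,2)\bmod3$ has an arc with label $(1,1)$ to
  every mate state.
\end{itemize}
For both kinds of arcs into mate states, the phase and the label add up to
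$(0,3)\bmod3$.

\begin{lemma}\label{lem:graph}
There is at most one arc from any state to any other, and no arc enters a
pointer. There is no directed cycle with at most $K$ arcs. The labels on a
directed path with at most $K$ arcs add up to a vector of length at most $3$.
\end{lemma}

\begin{proof}
Differently labelled arcs from a ring state lead to different phases, and
differently labelled arcs from a pointer lead to different nodes. No arc into a
pointer was defined. Every cycle traverses a whole pause. A path with at most
$K$ arcs does not traverse one, so it consists of at most two pieces of pauses
and at most one other arc. Each of these three parts contributes a vector of
length at most $1$.
\end{proof}

\subsection{The Leaper}

We introduce \emph{long vectors}: $a_s$ for every state $s$, and $h_\sigma$ for
every diagonal step $\sigma$. Their lengths are distinct positive powers of
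$10^{30}$, and the greatest length is given to a mate state. Writing $A$ for
the length in question, we put $h_\sigma=A\sigma$, and $a_s=A\sigma$ where
$\sigma$ comes from the tag of $s$. There is one exception: if the command of
$s$ has a requirement $d_f(b)\ge j$, then the component of $a_s$ parallel to
$f$ is replaced by $jf$.

Each leap is a sum $\ell=\ell^\circ+\ell^\bullet$ of a \emph{main part} and a
\emph{small part}, with $|\ell^\bullet|\le1$. The set $L$ consists of the
following leaps.
\begin{center}
\begin{tabular}{llll}\hline
kind&one leap for each&$\ell^\circ$&$\ell^\bullet$\\\hline
pattern&state $s$ and $y\in P(s)$&$-a_s$&$y$\\
arc&arc $s\to t$ with label $\delta$&$a_t-a_s$&$\delta$\\
catch&pointer $s$ with data $\sigma$ and $u$&$a_s-h_\sigma-u$&$0$\\
travel&$i=6,\dots,21$&$10^if_i$&$0$\\\hline
\end{tabular}
\end{center}
Here each axis direction occurs four times among $f_6,\dots,f_{21}$. Clearly
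$L$ is computable from $M$.

No long vector is longer than $\|L\|$. So, on a large board, if $\sigma$ is
inward at $b$, then $b+a_s$ is on the board provided that the requirement of
$s$, if any, holds. Conversely, whatever the tag is, $b+a_s$ is on the board
only if the requirement holds. In this way the edges of the board enforce the
guards.

\begin{lemma}\label{lem:indep}
If a sum of at most $3K$ long vectors, taken with signs, has length at most
$10^{26}$, then each long vector has total coefficient zero in it.
\end{lemma}

\begin{proof}
Otherwise, let $A$ be the greatest length that has a nonzero coefficient. The
sum has length at least $A-3KA/10^{30}>10^{26}$.
\end{proof}

In each relation considered below, the terms other than long vectors have total
length less than $10^{26}$. We may therefore compare the coefficients of the
long vectors. Doing so gives the next lemma directly from the table.

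\begin{lemma}\label{lem:arcs}
Let $x=c+a_s$.
\begin{enumerate}
\item[(i)] The points of $x+L$ within distance $K$ of $c$ are exactly those of
  $c+P(s)$.
\item[(ii)] If $|c'-c|\le K$, then a leap takes $x$ to $c'+a_t$ if and only if
  it is the leap of an arc $s\to t$ with label $c'-c$.\qed
\end{enumerate}
\end{lemma}

We say that $X$ is \emph{armed at $c$} if $x=c+a_s$ for a ring state or a mate
state $s$. Black is \emph{held} in $s$ if he is on turn and $X$ is armed at $b$
with the state $s$. When he is held in a ring state, he is not in check, and
his legal moves are the exits that lead to free squares.

An \emph{episode} is a maximal sequence of consecutive turns at which Black is
held. Between two such turns White cannot have moved his king, since $x-b$
would then have changed by a single step. By Lemma~\ref{lem:arcs}, he has
followed an arc labelled with Black's step. Hence an episode follows the script
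and respects its guards. The label of an arc into a mate state is not an exit
of its source, and no arc leaves a mate state. So an episode either consists of
ring states or is a single turn in a mate state.

In the first case, $\varphi-(b-w)\bmod3$ is constant during the episode. The
episode is \emph{in phase} if this constant is zero, and \emph{out of phase}
otherwise. It is \emph{proper} if it begins with White following an arc from a
pointer $s$, that is, leaping from $c+a_s$ to $b+a_t$ with $|b-c|=1$.

\section{Reasoning About the Endgame}\label{sec:reason}

In this section, $n\ge10\|L\|$ and $N=\lceil n/(2D)\rceil-2$.

\subsection{The Strategy for White}

Call a point $y$ \emph{quiet} if $|y-w|>10D$ and no point of $\{y\}\cup(y+L)$
is within distance $10D$ of $b$. After $X$ moves to a quiet square, it cannot
be captured, and by (K1) Black is not stalemated.

\begin{lemma}\label{lem:travel}
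For each $f$, one of the four travel leaps in direction $f$ leads to a quiet
point.
\end{lemma}

\begin{proof}
At most one of the four destinations is within $10D$ of $w$. Suppose that three
of the leaps, $\ell_1,\ell_2,\ell_3$, violate the other condition, so that
$|x+\ell_i+\mu_i-b|\le10D$ with $\mu_i\in L\cup\{0\}$. Then
\[
|\ell_1+\mu_1-\ell_2-\mu_2|\le20D,
\]
so $\mu_1$ and $\mu_2$ contain the same long vectors with the same signs. If
they contain any, their main parts coincide and $|\ell_1-\ell_2|\le20D+2$,
which is false. So each of $\mu_1,\mu_2$ is a travel leap or zero. All four
vectors are then multiples of $10^6$, whence $\ell_1+\mu_1=\ell_2+\mu_2$. Since
the lengths of travel leaps are distinct powers of ten, $\mu_1=\ell_2$. In the
same way $\mu_1=\ell_3$, a contradiction.
\end{proof}

The white king is \emph{well placed} if $d_f(w)\ne2$ for all $f$.

\begin{lemma}\label{lem:route}
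Let the white king be well placed, and let $p$ be on the board.
\begin{enumerate}
\item[(i)] There are free squares of both colours within distance $3$ of $p$.
\item[(ii)] Any two free squares of the same colour within distance $4$ of $p$
  are connected by diagonal steps through free squares within distance $8$ of
  $p$.
\item[(iii)] Every free square has a free diagonal neighbour.
\end{enumerate}
\end{lemma}

\begin{proof}
The squares within distance $3$ of $p$ include a $4\times4$ block, and one row
of that block is entirely free. This gives (i).

In a rectangle with both sides at least $2$, the squares of each colour are
diagonally connected. So (ii) holds if all squares within distance $4$ of $p$
are free. Otherwise $|w-p|\le5$. Let $Q$ be the part of the board within
distance $8$ of $p$. Its free squares form four strips of $Q$, lying to the
left of, to the right of, below and above the $3\times3$ block around $w$.
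Since $|w-p|\le5$ and the king is well placed, each strip is empty or has width
at least $2$. At least one vertical strip and one horizontal strip are
nonempty, and any two such strips share a $2\times2$ block. This gives (ii).

Taking for $p$ a given free square, the same argument places it in a free
$2\times2$ block, which gives (iii).
\end{proof}

\begin{lemma}\label{lem:catch}
If the white king is well placed and White is on turn, then he can start an
episode that is in phase at the line $\Start$, without moving his king. In this
episode he can follow any arrows that the guards allow, and can play through
forks and corridors, without stalemating Black.
\end{lemma}

\begin{proof}
To \emph{pursue} a target square that moves along with the black king, White
repeats the following while $x$ is farther than $R$ from the target. He takes a
coordinate in which the difference exceeds $R$, and makes a quiet travel leap
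towards the target in that coordinate. The leap stays on the board. The
Manhattan distance to the target falls by at least $10^6-2$ in each full move.

White first pursues $b$. Then he fixes the direction $\sigma$ that is inward at
$b$ and pursues $b+h_\sigma$. The second pursuit takes fewer than $|h_\sigma|$
moves, so $b+\|L\|\sigma$ is on the board throughout. It ends with
$x=b+h_\sigma+u$ for some $|u|\le R$. A catch leap now takes $X$ to $b+a_s$ for
a pointer $s$. Black makes some step $\delta$. White follows an arc with label
$\delta$ to an entry of $(\Start,\delta)$, choosing the phase $b-w\bmod3$.

Whenever he follows an arc, White uses a tag with the inward direction. For
arcs and for the catch leap, he chooses the number in the tag so that the
destination is not $w$. On entering a node, he chooses a pause whose first step
leads to a free square, which exists by Lemma~\ref{lem:route}(iii). Before each
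jump or fork at a script node, he uses pushes to achieve $|o|\le3$, so that
$|o|\le4$ afterwards. These pushes are provided by
Lemma~\ref{lem:route}(i) and (ii), since the anchor stays on the board. At a
fork, some exit is free by Lemma~\ref{lem:route}(iii).
\end{proof}

At $\Start$ and at $\Finish$, the guards allow the anchor to be moved along a
monotone path to any square of depth at least $D$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\emph{Placing the king.} White begins with a quiet travel leap that stays on
the board. Suppose that his king is not well placed, say $w_2=2$. There are two
values $e\in\{-1,0,1\}$ for which the file $w_1+e$ is on the board and is not
at distance $2$ from a side edge. This gives four well placed squares
$w+(e,\pm1)$. The neighbours of $w$ attacked by the black king lie in one row
or one column, so White can move his king to one of the four.

If now $\depth(w)<2D$, White applies Lemma~\ref{lem:catch} and moves the anchor
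to a square of depth at least $D$ that is farther than $20D$ from $w$. He makes
a quiet travel leap, and then $2D$ king moves in the direction that is inward
at $w$. During these moves the kings stay far from each other and from $X$, and
the black king stays far from the squares that $X$ attacks. So we may assume
that $\depth(w)\ge2D$. The white king does not move again.

\emph{Running the machine.} Put $r=n-1-2D(N+1)$, so that $0\le r<2D$, and put
$p_0=(D+\lfloor r/2\rfloor)(1,1)$. The counters $z$ are represented by the
anchor $p=p_0+2Dz$. All these anchors have depth at least $D$. If
$z+f\notin\{0,\dots,N\}^2$, then $d_f(p)\le2D$.

White applies Lemma~\ref{lem:catch}, moves the anchor to $p_0$, and proceeds to
$q_0$. From there he follows a winning strategy of the existential player and
executes counting instructions faithfully. Each of his claims $f$ is made with
$d_f(p)\le2D$. If Black challenges one, then by \eqref{eq:corridor} he cannot
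reach $[f,0]$, and must eventually take a backward exit. If he challenges none,
an accepting instruction is reached. In both cases the episode arrives at
$\Finish$.

\emph{Mating.} White moves the anchor to $w$. By Lemma~\ref{lem:route}(ii) he
can push the black king to $w+(-1,3)$ or to $w+(-1,2)$, whichever has the right
colour. He then plays the first or the second closing command, respectively. In
both cases the only free exit leads to $w+(0,2)$. The episode is in phase, so
an arc arms $X$ at $w+(0,3)$ in a mate state. Now $X$ attacks the black king,
the two squares beside it and the three above it. The white king attacks the
three squares below it, and Black is mated.
\end{proof}

\subsection{Arbitrary Moves of the Leaper}

For part (b) we must allow White to use the leaps in any order. A
\emph{station} is a vector $a-\ell^\circ$, where $\ell\in L$, and $a$ is either
$0$ or the long vector of a ring state or a mate state. A point $c\in\Z^2$ is a
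\emph{focus} of $x$ if $x-c$ is a station.

If $X$ is armed at $c$, then $c$ is a focus. Also, if $x+\ell=y+a$ with $a$ as
above, then $y-\ell^\bullet$ is a focus of $x$. Hence:
\begin{itemize}
\item[(F)] If $X$ attacks $y$, or can be armed at $y$ after White's next move,
  then it has a focus within distance $1$ of $y$.
\end{itemize}

The next lemma says that, locally, the focus is unique and can hardly be moved.

\begin{lemma}\label{lem:focus}
Let $x'=x+\ell_1+\dots+\ell_j$, where $0\le j\le K$ and all $\ell_i\in L$. Let
$c$ be a focus of $x$ and $c'$ a focus of $x'$, with $|c'-c|\le K$. Then:
\begin{enumerate}
\item[(i)] $c'=c+\ell_1^\bullet+\dots+\ell_j^\bullet$;
\item[(ii)] $|c'-c|\le11$;
\item[(iii)] if $x-c$ is the vector of a ring state or a mate state, then
  $x'-c'$ is neither the vector of a pointer nor a sum $a_s+a_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x-c=a-\kappa^\circ$ and $x'-c'=a'-\mu^\circ$ with $\kappa,\mu\in L$. Then
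\begin{equation}\label{eq:Z}
Z:=a-a'-\kappa^\circ+\mu^\circ+\sum_i\ell_i^\circ
 \;=\;c'-c-\sum_i\ell_i^\bullet .
\end{equation}
So $|Z|\le2K$, and by Lemma~\ref{lem:indep} every long vector has coefficient
zero in $Z$.

Consider the vectors $h_\sigma$. If $\kappa$ is not a catch leap, then none of
$\mu,\ell_1,\dots,\ell_j$ is one. If $\kappa$ is the catch leap of a pointer
$s$, then exactly one of them is a catch leap. It must be $\kappa$ itself,
since no arc enters $s$ and so nothing else can cancel the term $-a_s$ of
$-\kappa^\circ$. Delete this cancelling pair. Apart from long vectors, only
travel leaps remain in $Z$. Hence $Z\in10^6\Z^2$, so $Z=0$, and (i) follows.

Next, add up the coefficients of all the vectors $a_s$ in $Z$. Only $a$ and
$-\kappa^\circ$ can contribute positively, each at most $1$. So at most two of
the $\ell_i$ are pattern leaps.

Regard the arc leaps among the $\ell_i$ as a multiset of arcs. The equation
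$Z=0$ expresses the sum of their main parts through the remaining terms. In
that expression the negative coefficients have total absolute value at most
$3$, because each of $a,\kappa,\mu$ contributes at most one and the other terms
contribute none. Thus the total excess of outdegree over indegree in the
multiset is at most $3$, and the multiset decomposes into cycles and at most
three paths. By Lemma~\ref{lem:graph} there are no cycles, and the labels add
up to a vector of length at most $9$. Together with the two pattern leaps, this
gives (ii).

For (iii), let $x-c=a_r$, and suppose that $x'-c'$ has one of the two excluded
forms. By (i), $x'-c'=a_r+\sum_i\ell_i^\circ$. Comparing the coefficients of
the $h_\sigma$ shows that no $\ell_i$ is a catch leap. But no other leap
increases the sum of the coefficients of the state vectors, and no other leap
has a positive coefficient at a pointer. This is a contradiction.
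\end{proof}

\begin{lemma}\label{lem:two}
Let Black be on turn. Suppose that $X$ has a focus $c$ with $|c-b|\le1$ and is
not armed at $c$. Then all but at most two neighbours $b'$ of $b$ have the
following property. The square $b'$ is not attacked by $X$, and if Black moves
there and is held after White's reply, then either
\begin{enumerate}
\item[(i)] $x-c$ is the vector of a pointer, and the episode is proper; or
\item[(ii)] $x-c$ is a sum $a_s+a_t$, and the episode is out of phase or is a
  single turn in a mate state.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:focus}(i) with $j=0$, there is no other focus near $b$. In
particular, Black cannot be held after a reply with the king. If $b'$ is
attacked, or if Black can be held there after a leap, then
\begin{equation}\label{eq:rep}
x-c=a-\ell^\circ\qquad\text{and}\qquad b'=c+\ell^\bullet
\end{equation}
for some $\ell\in L$. Here $a=0$ in the case of an attack, and otherwise $a$ is
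the vector of the holding state. There are three cases.

If $x-c=a_s$ for a pointer $s$, then comparing coefficients shows that $\ell$
is the leap of an arc $s\to t$ and $a=a_t$. So (i) applies, with no exceptional
neighbours.

If $x-c=a_s+a_t$ for ring or mate states $s$ and $t$, then $\ell$ is a pattern
leap and $a\in\{a_s,a_t\}$. We exclude the neighbours $b'$ for which
$b'-w\bmod3$ is the phase of $s$ or of $t$. The eight neighbours are distinct
modulo $3$, so at most two are excluded, and (ii) applies to the others.

In the remaining case we show that at most two leaps $\ell$ satisfy the first
equation of \eqref{eq:rep}, and we exclude the corresponding squares. No
pattern leap satisfies it, because $X$ is not armed at $c$ and the previous
case does not apply. If a catch leap satisfies it, then every solution is a
catch leap, by the coefficient of $h_\sigma$, and the pointer with coefficient
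$-1$ determines it. If a travel leap satisfies it, then that leap is what
remains of $c-x$ when the long vectors are removed, and it is the only
solution. Otherwise every solution is the leap of an arc $r\to t$ with
$x-c=a+a_r-a_t$. Here $r\ne t$, and $a\ne a_t$ because $x-c$ is not the vector
of a state. So $t$ is the unique state with a negative coefficient, and $r$ is
one of at most two states with a positive coefficient. By
Lemma~\ref{lem:graph}, the states $r$ and $t$ determine $\ell$.
\end{proof}

\subsection{The Strategy for Black}\label{sec:black}

Assume now that $n=2D(N+2)$ and that $M$ does not accept $N$. Black's strategy
has three components: \emph{playing an episode}, \emph{advancing} and
\emph{evading}. In describing them we assume that all neighbours of $b$ are on
the board. This is verified when the components are put together. If Black is
stalemated or captures $X$, he has his draw, so we disregard these events.

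Black is in a \emph{pincer} with a point $g$ if $g=b-f$ and $w=b+2f$ for some
$f$. He is \emph{trapped} if he is on turn and $X$ is armed at such a point.
The mate in the proof of (a) is of this kind. By (F):
\begin{itemize}
\item[(F$'$)] If Black is on turn and there is no focus within distance $3$ of
  $b$, then $X$ attacks no neighbour of $b$, and at his next turn Black is
  neither held nor trapped.
\end{itemize}

\para{Playing an episode}
When Black is held and has a choice, he plays as follows.
\begin{itemize}
\item At one of his own lines, he selects an arrow and takes a receding exit
  for it. Each arrow has two opposite exits, so by (K3) the white king cannot
  interfere with the choice.
\item In a proper episode, he challenges a claim $f$ exactly when
  $d_f(p)\ge3D$. At universal instructions he follows a strategy of the
  universal player that avoids acceptance. In other episodes he never
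  challenges, and he chooses arbitrarily at universal instructions.
\item At the fork of $\Chal_f$ he takes a receding exit.
\item In a corridor of a proper episode he takes forward exits only. The first
  two are chosen to increase $|(b-w)\cdot f^\perp|$, and the later ones
  alternately increase and decrease it. The first of these steps is legal
  because the kings are not in opposition. After each of the others, this
  quantity is at least $2$.
\item In a corridor of any other episode he takes a backward exit as soon as
  one is free. By (K2), at most one forward exit precedes it.
\item At the second closing command he takes the exit $(1,-1)$ if it is free.
\item In a mate state he takes one of the steps $(\pm1,1)$. By (K2), this is
  possible if the kings are not in opposition.
\end{itemize}

\begin{lemma}\label{lem:episode}
Consider an episode that is proper, or is out of phase, or is a turn in a mate
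state with the kings not in opposition. Let it begin with $\depth(b)\ge d$,
where $d\le D$. Then:
\begin{enumerate}
\item[(i)] if the episode is proper, it does not reach $\Finish$;
\item[(ii)] $\depth(b)\ge d-40$ throughout the episode and after its last step;
\item[(iii)] Black is not trapped at the first turn after the episode.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) After a challenge, Black takes only forward exits and so does not reach
$\Finish$. Suppose that he makes no challenge. Associate with the anchor the
counters $z_i=\lfloor(p_i-D)/(2D)\rfloor$. When the episode first passes from
$\Start$ to $q_0$, the two guards and the two claims give $D\le p_i<3D$, that
is, $z=(0,0)$. Since $n=2D(N+2)$, for $z\in\{0,\dots,N\}^2$ we have
\[
z+f\in\{0,\dots,N\}^2\iff d_f(p)\ge3D .
\]
At a counting instruction, the guards let White complete the $2D$ moves only if
this condition holds, and his claim goes unchallenged only if it fails. So the
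episode follows a run of $M$, in which Black avoids acceptance.

(ii) At script nodes, including their pauses and actions, $|b-p|\le10$. So the
anchor starts at depth at least $d-10$. The guards keep it there, since a shift
by $f$ decreases only $d_f(p)$ and leaves it at least $D$.

In a corridor of a proper episode, $d_f(b)\ge D-2$ by \eqref{eq:corridor},
allowing for pauses. Each of the other three edge distances of $b$ is at least
that of the anchor minus $14$.

Any other episode visits a corridor only if it begins in that corridor or at a
challenge line. Black then stays within distance $23$ of his initial square
until the anchor is reset, and the new anchor is within distance $22$ of that
square. From then on $\depth(b)\ge d-32$.

(iii) Let Black be held for the last time on $b_0$ in a state $s$, and let him
step to $b$. Suppose that he is then trapped, with $X$ armed at $c$. In
particular, $c-b$ is an axis direction.

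If White has moved his king, then $c=b_0$. So Black's step was not diagonal,
and it must have been the exit $(1,0)$ of a second closing command. At that
time the white king attacked $b_0+(1,-1)$ but not $b_0+(1,0)$, so it stood two
ranks below $b_0$. The pincer requires it to be on $b_0+(3,0)$, which it cannot
reach in one move.

If White has moved $X$, then by Lemma~\ref{lem:arcs} he has followed an arc
$s\to t$ with label $c-b_0$. If $t$ is a ring state, both the label and Black's
step are diagonal. Then $c-b$ has even coordinates, a contradiction. If $t$ is
a mate state, then $c-b$ is $(0,1)$ or $(0,2)$, and the pincer forces
$c-w=(0,3)$. Thus $b_0-w$ and the label add up to $(0,3)$, which means that the
episode is in phase. By the hypothesis it is then proper. But closing commands
occur only at $\Finish$, contrary to (i).
\end{proof}

\para{Advancing}
The white king alone can hold Black back for ever, but only if White spends
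almost all of his moves on it.

\begin{lemma}\label{lem:advance}
Let $v$ be a diagonal step and let $G\ge3$. As long as $X$ attacks no neighbour
of $b$ at his turns, Black can carry out a procedure, called an \emph{advance
by $G$ in direction $v$}, with the following properties.
\begin{enumerate}
\item[(i)] Neither $v_1b_1$ nor $v_2b_2$ ever falls below its initial value,
  and if the procedure ends, both have grown by at least $G$.
\item[(ii)] Black stays within distance $6G$ of his initial square.
\item[(iii)] White makes at most $7G$ leaps during the procedure.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $v=(1,1)$. By (K1), Black can make $4G+2$ steps, each equal to
$(1,0)$ or $(0,1)$. One coordinate, say the first, grows by at least $2G+1$.

From then on, if $w\ne b+(0,2)$, he makes one of the steps $(\pm1,1)$, which is
possible by (K2). If $w=b+(0,2)$, he steps sideways, alternating between right
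and left on successive occasions. He stops after $G$ diagonal steps. In this
second part the first coordinate changes by at most $G+1$, and the second does
not decrease. This gives (i) and (ii).

If a sideways step is answered by a leap, then Black's next step is diagonal.
So each leap in the second part immediately precedes or follows a diagonal
step. The total number of leaps is at most $4G+2+2G\le7G$.
\end{proof}

\para{Evading}
Near a focus, Black treats that focus as a second white king.

\begin{lemma}\label{lem:evade}
Let Black be on turn and neither held nor trapped, and let $c_0$ be a focus
with $|c_0-b|\le3$. Black can play so that within $900$ moves one of the
following happens.
\begin{enumerate}
\item[(i)] He reaches distance $15$ from $c_0$.
\item[(ii)] Before that, he is held in one of the ways listed in
  Lemma~\ref{lem:two}, with the kings not in opposition.
\end{enumerate}
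\end{lemma}

\begin{proof}
Let $g$ be $c_0$ plus the small parts of all leaps played since the evasion
began. By Lemma~\ref{lem:focus}(i), any focus near the black king equals $g$.
So, by (F), a neighbour of $b$ at distance at least $2$ from $g$ is not
attacked by $X$, and Black cannot be held there at his next turn. Each move of
White changes at most one of $g$ and $w$, by one step.

Call a diagonal step $v$ \emph{open} if for each $y\in\{g,w\}$ there is a
coordinate $i$ with $v_i(y_i-b_i)\le-1$. A point $y\ne b$ rules out two
diagonal steps if it is on the rank or file of $b$, and rules out one
otherwise. So if $g\ne b$ and no step is open, then $g$ and $w$ lie on opposite
sides of $b$ on one rank or file. Black uses the first applicable rule below.

\emph{Rule 1: some $v$ is open.} Black steps by $v$. Both $g$ and $w$ are then
at least $2$ behind him in their respective coordinates. So the step is legal,
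he is not held next, and $v$ is still open after White's reply. He keeps the
same $v$, and (i) happens within $29$ moves.

\emph{Rule 2: $g\ne b$ and there is no pincer with $g$.} Up to a rotation,
$w-b=(0,i)$ and $g-b=(0,-j)$, where $i\ge2$, $j\ge1$ and $(i,j)\ne(2,1)$. Black
steps by $(1,0)$ if $j\ge2$, and by $(1,1)$ if $j=1$. Now $g$ and $w$ are both
at distance at least $2$ from him, and both are off his rank and file. After
White's reply, one of them has not moved and $g\ne b$. So Rule 1 applies next.

\emph{Rule 3: $g=b$, or there is a pincer with $g$.} We show below that a
pincer can occur only at the first turn of the evasion, when Black is not
trapped. Since he is not held either, $X$ is not armed at $g$. By (K3) there
are at least four receding steps. If $g$ is a focus, Black takes one that
avoids the two exceptional squares of Lemma~\ref{lem:two}. Otherwise he takes
any of them, and by (F) he cannot be held next. If he is held next, then White
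has replied with a leap, so the kings are not in opposition and (ii) holds.

No pincer follows Rule 1 or Rule 2, because in a pincer no step is open. None
follows Rule 3 when White replies with a leap, by (K3). Suppose that White
replies to Rule 3 with his king and creates a pincer, so that the black king is
on $g+f$ and the white king is on $g+3f$. Let $b$ and $w$ denote their previous
squares. Then $(w-g)\cdot f\ge2$. If $b=g$, this says that Black's step $f$ was
not receding. If instead $b=g+f'$ and $w=g+3f'$, then $f'\ne f$, and so
$(w-g)\cdot f\le0$. Both cases are impossible, which proves the assertion about
pincers.

Thus Rule 3 is used on an initial segment of the turns, and $g=b$ at all of
them except possibly the first. Between two consecutive turns with $g=b$, White
must have played a leap. So at these turns $w$ is fixed, and the Euclidean
distance between the kings strictly increases. They therefore occur on distinct
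squares within distance $14$ of $c_0$. The evasion takes at most
$1+29^2+1+29<900$ moves.
\end{proof}

\para{Putting the components together}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Black plays in \emph{rounds}. A round begins at a turn at which he is neither
held nor trapped. Let $v$ be the inward direction at $b$ at that moment.
\begin{enumerate}
\item[1.] He advances by $300$ in direction $v$. If the advance is completed,
  the round is complete. If, at one of his turns, there is a focus $c_0$ within
  distance $3$ of $b$, he goes to stage 2 instead.
\item[2.] He evades. If he is held, the round is \emph{interrupted}. He then
  plays the episode, and begins a new round after it.
\item[3.] Otherwise he has reached distance $15$ from $c_0$, say in the first
  coordinate. He advances by $30$ in direction
  $(\operatorname{sign}(b-c_0)_1,\;v_2)$.
\item[4.] He advances by $300$ in direction $v$, which completes the round.
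\end{enumerate}
An advance that never ends is a draw. In one round White makes at most
$2100+900+210+2100=5310$ leaps, and the black king stays within distance
$1800+18+180+1800=3798$ of its initial square. So Lemma~\ref{lem:focus} applies
to any two foci near the black king during the round, or at the turn just
before it.

\emph{The stages can be carried out.} Stations have length at most
$2\|L\|+1$, so in the initial position there is no focus within distance $3$ of
$b$. By (F), Black is neither held nor trapped at his first turn. By (F$'$),
stage 1 can be played, and he is neither held nor trapped when it ends or when
stage 2 begins.

In stage 3 we always have $|(b-c_0)_1|\ge15$. At its end, and throughout
stage 4, we have $v_2(b-c_0)_2\ge15$. Every nearby focus is within $11$ of
$c_0$, by Lemma~\ref{lem:focus}(ii). So no focus is within distance $3$ of $b$
in these two stages, and (F$'$) applies to them.

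By Lemma~\ref{lem:evade}, every episode is of a kind covered by
Lemma~\ref{lem:episode}. By part (iii) of that lemma, a new round can begin
after it.

\emph{A round that directly follows an episode is not interrupted.} At the last
turn of the episode, $X$ was armed at the square of the black king. By
Lemma~\ref{lem:two}, an interruption requires a focus $c$ near the black king
such that $x-c$ is the vector of a pointer or a sum $a_s+a_t$.
Lemma~\ref{lem:focus}(iii) excludes both.

\emph{Black stays away from the edges.} During a round, the two edges towards
which $v$ points remain farther away than $D$. Consider the distances to the
other two edges. Stage 1 loses nothing, stage 2 loses at most $18$, and stage 3
loses at most $180$. The advance that completes a round gains at least $300$.
So a complete round gains at least $102$.

Hence a round that begins at depth at least $D$ is either completed at depth at
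least $D$, or interrupted at depth at least $D-18$. In the latter case the
episode ends at depth at least $D-58$, by Lemma~\ref{lem:episode}(ii). The next
round is not interrupted, and if it ends, it ends at depth at least $D$. By
induction, $\depth(b)\ge D-58-198>0$ at all times, which justifies our standing
assumption.

So at each of his turns Black has a legal move or is stalemated, and he is
never mated.
\end{proof}

\section{Steps Beyond: Decidability, Complexity, Concise Strategies}
\label{sec:beyond}

By Theorem~\ref{thm:main}, on a large board with $n=2000(N+2)$, the endgame is
won if and only if $M$ accepts $N$. It remains to choose suitable machines. We
use the standard fact that one counter can be multiplied by a constant, or
divided by a constant with remainder, by transferring it to the other counter
and back \cite{Minsky}.

\subsection{All Board Sizes and Decidability Issues}

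\begin{theorem}\label{thm:undec}
For KXK with a leaper $L$, not required to be symmetric, the following hold.
\begin{enumerate}
\item[(i)] The set of $L$ for which the endgame is won for all sufficiently
  large $n$ is $\Sigma^0_2$-complete.
\item[(ii)] The set $W$ of $L$ for which it is won for all $n\ge10\|L\|$ is
  $\Pi^0_1$-complete.
\item[(iii)] There is no computable function $F$ such that winning for all $n$
  with $10\|L\|\le n\le F(L)$ implies $L\in W$.
\item[(iv)] For every consistent, effectively axiomatized theory containing
  Peano arithmetic, there is $L\in W$ for which the theory does not prove
  $L\in W$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each single board can be settled by exhaustive analysis, which gives the upper
bounds in (i) and (ii).

Consider a deterministic register machine that starts with zero registers, runs
for ever, and has some instructions \emph{marked}. Let $r_1,\dots,r_h$ be its
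registers, and let $\pi_1<\dots<\pi_h<\pi$ be primes. Encode its contents after
$t$ steps by
\[
Z_t=\pi^t\pi_1^{r_1}\cdots\pi_h^{r_h}.
\]
Then $1=Z_0<Z_1<\cdots$. A machine $M$ computes these numbers in turn. It
performs any division before the multiplications, so that in step $t$ its
counters reach $Z_t$ and do not exceed it. When an increment fails, $M$ rejects
if the instruction being simulated is marked, and accepts otherwise. So $M$
rejects $N\ge1$ exactly when $Z_{t-1}\le N<Z_t$ for a marked step $t$.

By Theorem~\ref{thm:main}, the endgame is won for all sufficiently large $n$ if
and only if there are finitely many marked steps. Let the register machine
enumerate a given recursively enumerable set, with one marked step for each new
element. Finiteness of such a set is $\Sigma^0_2$-complete \cite{Soare}, and
(i) follows.

For (ii), let the register machine simulate a given program without marks, and
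enter a marked loop if that program halts. Then $L\in W$ if and only if the
program does not halt.

A function $F$ as in (iii) would make $W$ decidable. Finally, a theory as in
(iv) refutes $L\in W$ whenever it is false, since a finite computation
witnesses this. So the leapers for which it proves $L\in W$ form a recursively
enumerable subset of $W$. By (ii), this subset is proper.
\end{proof}

\subsection{One Board Size and Efficiency Issues}

We use the theorem that every language in EXPTIME is decided by an alternating
Turing machine that works in polynomial space and halts on all branches
\cite{CKS}. Our machines have only two counters, and their only input is the
bound $N$, so an encoding is needed.

\begin{lemma}\label{lem:queue}
Let $S\subseteq\{1,2\}^+$ be in EXPTIME. There are machines $M_1$ and $M_0$
with the following properties.
\begin{enumerate}
\item[(i)] Every $N$ is accepted by at least one of them.
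\item[(ii)] For every constant $C$ there is a polynomial time map
  $y\mapsto N(y)\ge C$ such that $M_1$ accepts $N(y)$ if and only if $y\in S$,
  and $M_0$ accepts $N(y)$ if and only if $y\notin S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an alternating machine for $S$ as above. Store its tape, cyclically, in a
nonempty queue over an alphabet $\{1,\dots,J\}$, where $J\ge2$. Put
$\beta=4J+2$. Using the second counter as a work space, we can perform two
operations on the first counter $\xi$.
\begin{itemize}
\item $\mathit{Pop}$ replaces $\xi$ by $\lfloor\xi/\beta\rfloor$ and returns
  the remainder.
\item $\mathit{Put}(i)$, for $0\le i<\beta$, replaces $\xi$ by
  $(\beta\xi+i)\bmod(N+1)$ and returns the quotient. To do so, it counts up to
  $\beta\xi+i$ in the second counter. Whenever an increment fails, it resets
  that counter to zero and increases the quotient, which is less than $\beta$
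  and is kept in the finite control.
\end{itemize}

The machine $M_1$ first loads $N$ and pops its digits in base $\beta$. It
checks that, read from the left, they consist of one or more digits $\beta-1$
followed by a nonempty word over $\{\beta-2,\beta-3\}$. If not, it accepts.
Otherwise $N+1=\beta^k-m$, where the digits of $m$ form a word $y\in\{1,2\}^+$
of length $r<k$.

Starting from $\xi=0$, it performs $\mathit{Put}(1)$ and then repeats
$\mathit{Put}(0)$ until the quotient is nonzero. This leaves $\xi=m$. From now
on the digits of $\xi$ are the contents of the queue, initially $y$.

A letter $i$ is appended by $\mathit{Put}(i)$, and a nonzero quotient is
reported as an \emph{error}. The first letter is removed as follows.
\begin{enumerate}
\item[1.] Append the marker $2J+1$, again reporting a nonzero quotient as an
  error.
\item[2.] Repeat $\mathit{Put}(0)$ until the quotient is nonzero, and return
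  that quotient.
\item[3.] Pop digits until one greater than $2J$ appears. Report an error
  unless it is $2J+1$.
\end{enumerate}
To verify this, note that a number $\eta$ with at most $k$ digits, each at most
$2J+1$, is less than $(2J+2)\beta^{k-1}$. For $1\le j\le J$, the number $jm$
has exactly $r$ digits, all in $\{1,\dots,2J\}$. Hence
\[
\eta+jm+m<(2J+4)\beta^{k-1}\le\beta^k,\qquad\text{so}\qquad \eta+jm<N+1 .
\]
Thus the quotient first becomes nonzero when the number being reduced has $k+1$
digits. That number is $j\beta^k+\eta=j(N+1)+\eta+jm$, where $j$ is the first
letter. So the quotient is $j$, and the remainder is $\eta+jm$. There are no
carries in this last sum. If the queue had at most $k-r$ letters, the digits of
$jm$ fall on the zeros after the marker, and step 3 leaves exactly the rest of
the queue. Otherwise they increase the marker, and step 3 reports an error.

So each operation either is correct or reports an error, and there is no error
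as long as the queue has at most $k-r$ letters. The machine $M_1$ simulates the
alternating machine, and accepts if an error occurs. The machine $M_0$ does the
same for the dual alternating machine, in which the two players and the two
outcomes are interchanged. It too accepts malformed bounds and errors.

The two computation trees have the same finite shape, and each leaf is
accepting for at least one of the machines. Induction on the tree gives (i).
For (ii), take $N(y)=\beta^k-1-m$, where $k$ is a sufficiently large polynomial
in the length of $y$.
\end{proof}

\begin{theorem}\label{thm:exp}
There is a leaper for which it is EXPTIME-complete to decide, given $n$ in
binary, whether KXK is won on the $n\times n$ board.
\end{theorem}

\begin{proof}
Retrograde analysis takes time polynomial in $n$. For hardness, apply
Lemma~\ref{lem:queue} to an EXPTIME-complete language $S$, and let $L$ be the
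leaper of $M_1$. With $C=\|L\|$, the map $y\mapsto2000(N(y)+2)$ is a reduction,
by Theorem~\ref{thm:main}.
\end{proof}

\subsection{Concise Strategies and Understandability Issues}

Following \cite{JMM}, by a \emph{strategy} we now mean a function, or more
generally a relation, that assigns moves to the board size and the current
position. It is winning if every play that follows it, from any legal position
with White on turn, ends in mate.

\begin{theorem}\label{thm:strategy}
There is a leaper for which KXK is won on all large boards and which has the
following property. Unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$, no strategy that
is winning on all large boards is computable in space polynomial in $\log n$.
Under the same assumption, no such strategy is defined by a formula of linear
integer arithmetic in $n$ and the coordinates of the pieces.
\end{theorem}

\begin{proof}
Take $M_0$ and $M_1$ for an EXPTIME-complete language $S$. Let $M$ begin with
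an existential choice between them, and let $L$ be the leaper of $M$. Since $M$
accepts every $N$, the endgame is won on all large boards.

Suppose that a winning strategy function $\tau$ is computable in space
polynomial in $\log n$. We show that $S$ is in PSPACE. Given $y$, put
$n=2000(N(y)+2)$, with $C=\|L\|$.

Call a position an \emph{opening} if Black is held at an entry of a node
$(\Start,\delta)$ and $\depth(b)\ge D-18$. From an opening, let White follow
$\tau$. Let Black follow the rules of Section~\ref{sec:black} for proper
episodes, with a fixed way of breaking ties, but with a free choice of arrows
at universal instructions. Call the opening \emph{good} if the episode reaches
$\Finish$ for all sequences of these choices.

There is a good opening. Indeed, the proof of Theorem~\ref{thm:main}(b) uses
the assumption that $M$ does not accept $N$ for one purpose only: to choose
arrows at universal instructions so that proper episodes avoid $\Finish$. All
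proper episodes in that proof begin at openings. If no opening were good, Black
would have such choices against $\tau$, and he would draw.

An opening fails to be good exactly when, for some sequence of choices, the
episode ends, reaches a challenge line, or lasts longer than the number of
positions, without having reached $\Finish$. This can be tested in
nondeterministic polynomial space, and so in polynomial space \cite{Savitch}.
We can therefore find a good opening by trying all positions.

From a good opening, the play up to White's choice between $M_0$ and $M_1$ is
determined, and it can be followed in polynomial space. As in the proof of
Lemma~\ref{lem:episode}(i), all continuations follow runs of the chosen
machine. They all reach an accepting instruction, whatever the universal
choices are. So the chosen machine accepts $N(y)$, and this tells us whether
$y\in S$.

If the strategy is a relation, take for $\tau$ the first move that it permits.
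Finally, a fixed formula of linear integer arithmetic is equivalent to a
quantifier-free formula with congruences, so it can be evaluated in polynomial
time. This gives the last assertion.
\end{proof}

\section{Related Work}\label{sec:related}

Retrograde analysis of endgames is described by Thompson \cite{Thompson}.
Bratko \cite{Bratko} gave a pen-and-paper correctness proof for a KRK strategy,
and a variant of that strategy is the subject of \cite{JMM}. Thanatipanonda
\cite{Than} studied rook mates on rectangular boards. W\"astlund
\cite{Wastlund} gave a rigorous account of Telesin's bishop and knight mate on
arbitrarily large boards. Kot\v{e}\v{s}ovec \cite{Kot1,Kot2} computed the
outcomes of many endgames with leapers and other unorthodox pieces for
increasing $n$, and formed conjectures about all $n$. Theorem~\ref{thm:undec}
concerns conjectures of this form, for the wider class of leapers that need not
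be symmetric.

Fraenkel and Lichtenstein \cite{FL} proved that chess on $n\times n$ boards is
EXPTIME-complete, with a number of pieces that grows with $n$. On the infinite
board, mate in a given number of moves is decidable \cite{BHS}. Bolan and
Tsevas \cite{BT} have recently shown that winning on that board is
$\Pi^1_1$-complete, by building a counter machine from a bounded number of
pieces. These hardness results use orthodox pieces, and the instance is encoded
in a particular position. Ours use one unorthodox piece, and they concern the
outcome of a whole endgame against a bare king.

The closest techniques come from games in which the players add vectors.
Larsson and W\"astlund \cite{LW} obtained undecidability results for heap games
with finite sets of moves. Niskanen, Potapov and Reichert \cite{NPR} proved
that two-dimensional robot games are undecidable. Two ideas used here appear in
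\cite{NPR}: control states are encoded by powers of a base, and the opponent
may challenge a claim about a counter. In robot games, the moves of both
players and the initial position are designed for the reduction, and the
opponent has special moves that punish a wrong transition. In KXK the defender
has only the eight steps of a king, the initial position is arbitrary, and a
failed attempt costs White nothing. The phases, the pauses and the strategy of
Section~\ref{sec:black} deal with these differences.

The arithmetic encoding of registers is due to Minsky \cite{Minsky}. Our
machines can be viewed as finite automata walking on a blank square, a model
studied by Kari and Moore \cite{KM}. Simulating a computation for as long as a
size parameter permits is the device by which Apt and Kozen \cite{AK} showed
that parameterized verification is undecidable.

\section{Conclusions}\label{sec:concl}

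We have shown that changing the moves of the rook in KRK is enough to obtain
endgames that simulate counter machines. For leapers that need not be
symmetric, this answers the questions of the introduction as follows.
\begin{itemize}
\item \emph{No method settles all such endgames.} Winning on all large boards
  is undecidable, and for each consistent effective theory containing Peano
  arithmetic some true instance is unprovable in it.
\item \emph{Testing has no computable stopping point.} The first large board on
  which the endgame is not won admits no computable bound in terms of the
  leaper.
\item \emph{A single board can be hard.} For a fixed leaper, settling the
  $n\times n$ board can be EXPTIME-complete when $n$ is given in binary.
\item \emph{A won endgame need not have a concise strategy,} unless
  $\mathrm{PSPACE}=\mathrm{EXPTIME}$.
\end{itemize}

The leapers constructed here are very large, and the results say nothing about
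orthodox pieces. We also leave open the case of leapers that are invariant
under all symmetries of the square. For them every leap can be reversed, so the
argument of Lemma~\ref{lem:focus}(ii) fails, and Black would need a different
way of staying away from the edges.

\begin{thebibliography}{99}

\bibitem{AK} K.~R. Apt and D.~C. Kozen. Limits for automatic verification of
finite-state concurrent systems. \emph{Information Processing Letters},
22(6):307--309, 1986.

\bibitem{BT} M. Bolan and A. Tsevas. A counter machine in infinite chess with
finitely many pieces. arXiv:2612.44167.

\bibitem{Bratko} I. Bratko. Proving correctness of strategies in the AL1
assertional language. \emph{Information Processing Letters}, 7(5):223--230,
1978.

\bibitem{BHS} D. Brumleve, J.~D. Hamkins, and P. Schlicht. The mate-in-$n$
problem of infinite chess is decidable. In \emph{How the World Computes}, LNCS
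7318, pages 78--88. Springer, 2012.

\bibitem{CKS} A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer. Alternation.
\emph{Journal of the ACM}, 28(1):114--133, 1981.

\bibitem{FL} A.~S. Fraenkel and D. Lichtenstein. Computing a perfect strategy
for $n\times n$ chess requires time exponential in $n$. \emph{Journal of
Combinatorial Theory, Series A}, 31(2):199--214, 1981.

\bibitem{JMM} P. Jani\v{c}i\'c, F. Mari\'c, and M. Malikovi\'c.
Computer-assisted proving of combinatorial conjectures over finite domains: a
case study of a chess conjecture. \emph{Logical Methods in Computer Science},
15(1:34), 2019.

\bibitem{KM} J. Kari and C. Moore. Rectangles and squares recognized by
two-dimensional automata. In \emph{Theory Is Forever}, LNCS 3113. Springer,
2004.

\bibitem{Kot1} V. Kot\v{e}\v{s}ovec. King and two generalised knights against
king. \emph{ICGA Journal}, 24(2):105--107, 2001.

\bibitem{Kot2} V. Kot\v{e}\v{s}ovec. \emph{Fairy Chess Endings on an
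$n\times n$ Chessboard}. Second electronic edition, 2017.

\bibitem{LW} U. Larsson and J. W\"astlund. From heaps of matches to the limits
of computability. \emph{Electronic Journal of Combinatorics}, 20(3):P46, 2013.

\bibitem{Minsky} M.~L. Minsky. \emph{Computation: Finite and Infinite
Machines}. Prentice-Hall, 1967.

\bibitem{NPR} R. Niskanen, I. Potapov, and J. Reichert. Undecidability of
two-dimensional robot games. In \emph{MFCS 2016}. arXiv:1604.08779.

\bibitem{Savitch} W.~J. Savitch. Relationships between nondeterministic and
deterministic tape complexities. \emph{Journal of Computer and System
Sciences}, 4(2):177--192, 1970.

\bibitem{Soare} R.~I. Soare. \emph{Recursively Enumerable Sets and Degrees}.
Springer, 1987.

\bibitem{Than} T.~A. Thanatipanonda. Rook endgame problems in $m$ by $n$ chess.
arXiv:1403.4966.

\bibitem{Thompson} K. Thompson. Retrograde analysis of certain endgames.
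\emph{ICCA Journal}, 9(3):131--139, 1986.

\bibitem{Wastlund} J. W\"astlund. The bishop and knight checkmate on a large
chessboard. In \emph{Games of No Chance 6}, MSRI Publications 71, 2025.
arXiv:2405.04421.

\end{thebibliography}

\end{document}
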